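\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
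\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\xp}{\mathbf{x}^{+}}
\newcommand{\rp}{\mathbf{r}^{+}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\comp}{\mathbb{C}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\| #1\|}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

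\begin{document}

\title{Approximating Pseudo-inverse Solutions With MINRES:\\ An Error Identity and Minimax Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Milzarek and Roosta showed that removing from the last MINRES iterate its component along the residual gives the pseudo-inverse solution $\A^\dagger\bb$ of an inconsistent Hermitian system. Their theorem does not bound the error of this minimum-norm refinement (MN refinement) when MINRES is stopped earlier. For every Hermitian $\A$ and every $\bb$, in exact arithmetic, we prove an error identity for the refined iterate $\hx_t$ at each iteration before termination. It contains their result and implies $\nm{\hx_t}^2+\nm{\A^\dagger\bb-\hx_t}^2\le\nm{\A^\dagger\bb}^2$. In dimension $d\ge t+3$, we determine, up to closure, the pseudo-inverse solutions of all Hermitian matrices that $t$ iterations cannot distinguish from $\A$. Over those solutions of norm at most $R$, for any $R>\nm{\hx_t}$, the refined iterate is the unique vector with the smallest worst-case error. We also obtain convergence rates that do not depend on the null-space component of $\bb$. The error inequality and the optimality extend to complex-symmetric systems, and to preconditioned systems for the solution and the norm that the preconditioner defines.
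\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the least-squares problem
\begin{align}
\label{eq:ls}
\min_{\xx\in\comp^d}\nm{\bb-\A\xx}^2,
\end{align}
where $\A\in\comp^{d\times d}$ is Hermitian or complex-symmetric. The matrix may be singular and indefinite, and $\bb$ need not lie in its range. The target is the minimizer of least norm, the pseudo-inverse solution $\xp=\A^\dagger\bb$.

On an inconsistent system, MINRES \cite{PS75} terminates at a minimizer of \eqref{eq:ls} that generally differs from $\xp$. MINRES-QLP \cite{CPS11} and the recurrences of Forsgren and Odland \cite{FO14} correct this at termination. Liu, Milzarek and Roosta \cite{LMR} found that a single projection suffices. Given the MINRES iterate $\xx_t$ and its residual $\rr_t\neq\zero$, their \emph{MN refinement} is
\begin{align}
\label{eq:mn}
\hx_t=\xx_t-\frac{\ip{\rr_t,\xx_t}}{\nm{\rr_t}^2}\,\rr_t .
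\end{align}
Their main theorem states that $\hx_t=\xp$ at the final iteration. Du, Fan and Wang \cite{DFW24} extended it to the final GMRES iterate for range-symmetric matrices. They also showed that MinAres \cite{MOS23} terminates at the same point as MINRES. Conjugate direction methods on inconsistent systems are studied in \cite{LLR24}.

In large problems the final iteration is rarely reached. Indeed, the applications in \cite{LMR} use \eqref{eq:mn} after an early stop. For that case, \cite[Proposition 1]{LMR} identifies $\hx_t$ as a projection of $\xx_t$, but does not compare it with $\xp$. Error estimates are available for other methods, whose iterates are confined to $\Range(\A)$ from the start, such as LSQR \cite{PS82}, MR-II and their relatives; see \cite{Hanke95,Sidi99}. Optimality results are available for consistent systems, notably those of Traub and Wo\'zniakowski \cite{TW84} and Nemirovsky \cite{Nem92}. We know of no earlier result that identifies the best approximation to $\xp$ obtainable from $t$ Lanczos steps when the system may be inconsistent. We show that, in the worst case over solutions of bounded norm, it is \eqref{eq:mn}.

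\textbf{Contributions.} All results assume exact arithmetic and the starting point $\xx_0=\zero$, and concern an arbitrary iteration $t$ before termination.
\begin{itemize}
\item For Hermitian $\A$, we prove an identity for the error of $\hx_t$ (Theorem~\ref{thm:identity}). The refinement theorem of \cite{LMR} is its last instance. The identity gives
\[
\nm{\hx_t}^2+\nm{\xp-\hx_t}^2\le\nm{\xp}^2,
\]
whatever the condition number, the inertia or the amount of inconsistency. It also yields convergence rates (Theorem~\ref{thm:rates}).
\item For $d\ge t+3$, we describe, up to closure, all pseudo-inverse solutions that remain possible after $t$ iterations (Theorem~\ref{thm:set}). Over those of norm at most $R$, where $R>\nm{\hx_t}$, the squared worst-case error of $\hx_t$ is exactly $R^2-\nm{\hx_t}^2$. That of any other vector $\yy$ is larger by at least $\nm{\yy-\hx_t}^2$ (Theorem~\ref{thm:optimal}). This applies to the outputs of MINRES-QLP, MinAres, MR-II, LSQR and LSMR \cite{FS11} after $t$ matrix-vector products.
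\item We prove the corresponding results for complex-symmetric systems (Theorem~\ref{thm:cs}). The error inequality and the optimality also hold with positive semi-definite preconditioners, for the preconditioned solution and norm (Theorem~\ref{thm:prec}).
\end{itemize}

The notation is fixed below. Sections~\ref{sec:herm} and~\ref{sec:cs} treat Hermitian and complex-symmetric matrices, and Section~\ref{sec:prec} adds preconditioning. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:concl} concludes.

\subsection*{Notation and definitions}

We write $\ip{\xx,\yy}=\xx^*\yy$, and $\nm{\cdot}$ is the Euclidean or spectral norm. A bar denotes complex conjugation, and $|\A|=(\A^*\A)^{1/2}$. The least-squares residual is $\rp=\bb-\A\xp$. For Hermitian $\B$, the vector $\B^\dagger\bb$ is the unique $\xx$ with $\xx\perp\Null(\B)$ and $\bb-\B\xx\in\Null(\B)$. We set
\[
\sK_t=\Span\{\bb,\A\bb,\dots,\A^{t-1}\bb\},\qquad \sU_t=\A\sK_t,
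\]
and $\PP_t$ is the orthogonal projector onto $\sU_t$. The grade $g$ is the largest dimension attained by $\sK_t$.

\begin{definition}
\label{def:coeff}
Let $g\ge2$. For $\vv\in\sK_g$, let $\ell_0(\vv)$ and $\ell_1(\vv)$ be the coefficients of $\bb$ and $\A\bb$ when $\vv$ is expanded in the basis $\bb,\A\bb,\dots,\A^{g-1}\bb$. For $1\le t<g$, let $\hh_t\in\sU_t$ be the vector with $\ip{\hh_t,\vv}=\ell_1(\vv)$ for all $\vv\in\sU_t$.
\end{definition}

For $t<g$, the matrix $\A$ is injective on $\sK_t$, the space $\sU_t$ is the kernel of $\ell_0$ in $\sK_{t+1}$, and $\ell_1(\A\ww)=\ell_0(\ww)$ for $\ww\in\sK_t$.

The first $t$ Lanczos steps reveal the action of $\A$ on $\sK_t$ and nothing more. As in \cite{TW84}, we therefore consider all matrices with the same action.

\begin{definition}
\label{def:compatible}
A Hermitian matrix $\B\in\comp^{d\times d}$ is \emph{compatible} with $t$ iterations if $\B\ww=\A\ww$ for all $\ww\in\sK_t$. We denote the set of these matrices by $\sC_t$, and put $\sX_t=\{\B^\dagger\bb:\B\in\sC_t\}$.
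\end{definition}

\section{Pseudo-inverse solutions from early-stopped MINRES}
\label{sec:main}

For Hermitian $\A$ and $1\le t<g$, the MINRES iterate and its residual are
\[
\xx_t=\argmin_{\xx\in\sK_t}\nm{\bb-\A\xx},\qquad \rr_t=\bb-\A\xx_t=(\I-\PP_t)\bb ,
\]
with $\rr_0=\bb$. Since $\ell_0(\rr_t)=1$, the residual is nonzero and \eqref{eq:mn} is defined. We also have the orthogonal decomposition
\begin{align}
\label{eq:split}
\sK_{t+1}=\sU_t\oplus\Span\{\rr_t\}.
\end{align}
The part of the residual that further iterations can remove has norm
\[
\rho_t=\big(\nm{\rr_t}^2-\nm{\rp}^2\big)^{1/2}.
\]
This number is not known at iteration $t$. We will see that it is the only unknown in $\PP_t\xp$, and that the MN refinement results from replacing it by zero.

\subsection{Hermitian and skew-Hermitian systems}
\label{sec:herm}

In the next two lemmas, $\A$ is Hermitian and $1\le t<g$. Define $\HH_t:\sU_t\to\sU_t$ by $\HH_t\A\ww=\PP_t\ww$ for $\ww\in\sK_t$. This map is Hermitian, because
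\begin{align}
\label{eq:Hform}
\ip{\A\ww,\HH_t\A\ww'}=\ip{\A\ww,\ww'},\qquad \ww,\ww'\in\sK_t .
\end{align}
Its nonzero eigenvalues are the reciprocals of the harmonic Ritz values \cite{PPV95}. The equality $\hx_t=\PP_t\xx_t$ below is \cite[Proposition 1]{LMR}. What we need in addition is the sign of $\ell_1(\hx_t)$.

\begin{lemma}
\label{lem:sign}
We have $\hx_t=\PP_t\xx_t=\xx_t-a_t\rr_t$, where $a_t=\ell_0(\xx_t)=\tr\HH_t\in\real$. Moreover,
\begin{align}
\label{eq:omega}
\omega_t\triangleq\ell_1(\hx_t)=\tfrac12\big((\tr\HH_t)^2+\tr\HH_t^2\big)\ge0 .
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\hx_t=\PP_t\xx_t$. Applying $\ell_0$ to \eqref{eq:mn} shows that $\ip{\rr_t,\xx_t}/\nm{\rr_t}^2=\ell_0(\xx_t)=a_t$. Since $\ell_1(\rr_t)=-a_t$, we get
\begin{align}
\label{eq:omega1}
\omega_t=\ell_1(\xx_t)+a_t^2 .
\end{align}
Define two maps on $\sU_t$ by
\[
\GG\A\ww=\ww-\ell_0(\ww)\bb\quad(\ww\in\sK_t),\qquad \EE\vv=\ell_1(\vv)\A\xx_t\quad(\vv\in\sU_t).
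\]
As $\PP_t\bb=\A\xx_t$, we have $\HH_t=\GG+\EE$. The map $\GG$ sends $\A\bb$ to $\zero$ and $\A^j\bb$ to $\A^{j-1}\bb$ for $2\le j\le t$. It is thus nilpotent, and $\tr\GG=\tr\GG^2=0$. The map $\EE$ has rank at most one, and
\[
\tr\EE=\ell_1(\A\xx_t)=a_t,\qquad \tr\EE^2=a_t^2,\qquad \tr\GG\EE=\ell_1(\xx_t-a_t\bb)=\ell_1(\xx_t).
\]
Hence $\tr\HH_t=a_t$ and $\tr\HH_t^2=2\ell_1(\xx_t)+a_t^2$. With \eqref{eq:omega1}, this gives the formula in \eqref{eq:omega}. Since $\HH_t$ is Hermitian, $a_t$ is real and $\omega_t\ge0$.
\end{proof}

In the second lemma, $\nn$ plays the role of a candidate least-squares residual.

\begin{lemma}
\label{lem:proj}
Let $\nn\perp\sU_t$ satisfy $\ip{\nn,\rr_t}=\nm{\nn}^2$, and put $\rho=\nm{\rr_t-\nn}$. Then $\rho^2=\nm{\rr_t}^2-\nm{\nn}^2$, and for any $\xx\in\comp^d$,
\[
\ip{\A\ww,\xx}=\ip{\ww,\bb-\nn}\ \text{ for all }\ww\in\sK_t
\qquad\Longleftrightarrow\qquad
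\PP_t\xx=\hx_t+\rho^2\hh_t .
\]
The hypotheses and both equivalent statements hold for $\xx=\B^\dagger\bb$ and $\nn=\bb-\B\xx$ whenever $\B\in\sC_t$.
\end{lemma}

\begin{proof}
By hypothesis $\nn\perp\rr_t-\nn$, so $\rho^2=\nm{\rr_t}^2-\nm{\nn}^2=\ip{\rr_t,\rr_t-\nn}$. For $\ww\in\sK_t$, the vector $\ww-\ell_0(\ww)\rr_t$ lies in $\sU_t$ and is therefore orthogonal to $\rr_t-\nn$. Thus
\[
\ip{\ww,\bb-\nn}=\ip{\ww,\A\xx_t}+\ip{\ww,\rr_t-\nn}
=\ip{\A\ww,\xx_t}+\overline{\ell_0(\ww)}\,\rho^2
=\ip{\A\ww,\xx_t+\rho^2\hh_t}.
\]
Together with $\PP_t\xx_t=\hx_t$, this proves the equivalence.

Now let $\B\in\sC_t$, $\xx=\B^\dagger\bb$ and $\nn=\bb-\B\xx$. Then $\nn$ is orthogonal to $\Range(\B)\supseteq\sU_t$, so $\ip{\nn,\rr_t}=\ip{\nn,\bb}=\nm{\nn}^2$. Also $\ip{\A\ww,\xx}=\ip{\B\ww,\xx}=\ip{\ww,\bb-\nn}$ for $\ww\in\sK_t$.
\end{proof}

\begin{theorem}[Error Identity for Hermitian Systems]
\label{thm:identity}
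Let $\A$ be Hermitian and $1\le t<g$. For every $\vv\in\sU_t$,
\begin{align}
\label{eq:identity}
\nm{\xp-\hx_t}^2+\nm{\hx_t-\vv}^2+2\omega_t\rho_t^2=\nm{\xp-\vv}^2+2\rho_t^2\re\ell_1(\vv),
\end{align}
where $\omega_t\ge0$ is given by \eqref{eq:omega}. In particular,
\begin{align}
\label{eq:pyth}
\nm{\xp-\hx_t}^2+\nm{\hx_t}^2+2\omega_t\rho_t^2=\nm{\xp}^2 .
\end{align}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:proj} with $\B=\A$ gives $\PP_t(\xp-\hx_t)=\rho_t^2\hh_t$. Since $\hx_t-\vv\in\sU_t$,
\[
\re\ip{\xp-\hx_t,\hx_t-\vv}=\rho_t^2\re\ell_1(\hx_t-\vv)=\rho_t^2\big(\omega_t-\re\ell_1(\vv)\big).
\]
Expanding $\nm{(\xp-\hx_t)+(\hx_t-\vv)}^2$ gives \eqref{eq:identity}. The choice $\vv=\zero$ gives \eqref{eq:pyth}.
\end{proof}

\begin{remark}
The refinement theorem \cite[Theorem 1]{LMR} is the case $t=g-1$. Suppose that $\rp\ne\zero$ and $g\ge2$. The space $\sK_g$ is invariant under $\A$ and $\A^\dagger$, and it contains the null vector $\rp$. By counting dimensions, $\A\sK_g=\sU_{g-1}$. This space contains $\A\xp$ and $\xp=\A\A^\dagger\xp$. Hence $\rho_{g-1}=0$, and \eqref{eq:identity} with $\vv=\xp$ gives $\hx_{g-1}=\xp$. On an inconsistent system, $\xx_{g-1}$ is the final MINRES iterate.
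\end{remark}

The norms of the plain MINRES iterates are known to increase if $\A$ is positive definite \cite{FS12}, and more generally until nonpositive curvature is detected \cite{LR22}. For the norms of the refined iterates, no such condition is needed.

\begin{corollary}[Monotonicity]
\label{cor:mono}
Let $\A$ be Hermitian and $1\le k<t<g$. Then
\begin{align}
\label{eq:mono}
\nm{\hx_t}^2\ge\nm{\hx_k}^2+\nm{\hx_t-\hx_k}^2 .
\end{align}
If $\A\succeq\zero$, then also $\nm{\xp-\hx_t}^2\le\nm{\xp-\hx_k}^2-\nm{\hx_t-\hx_k}^2$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:proj} applies at iteration $k$ with $\nn=\rr_t$ and $\xx=\xx_t$. It gives
\[
\PP_k\hx_t=\PP_k\xx_t=\hx_k+\nm{\rr_k-\rr_t}^2\hh_k .
\]
Hence $\re\ip{\hx_t-\hx_k,\hx_k}=\omega_k\nm{\rr_k-\rr_t}^2\ge0$, which is \eqref{eq:mono}. If $\A\succeq\zero$, then \eqref{eq:Hform} shows that $\HH_t\succeq\zero$ and that $\HH_k$ is the compression of $\HH_t$ to $\sU_k$. So $\omega_k\le\omega_t$ by \eqref{eq:omega}, and the second claim follows from \eqref{eq:identity} with $\vv=\hx_k$.
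\end{proof}

\subsubsection*{Optimality of the MN refinement}

We next determine what $t$ iterations reveal about the pseudo-inverse solution.

\begin{theorem}[Compatible Pseudo-inverse Solutions]
\label{thm:set}
Let $\A$ be Hermitian and $1\le t<g$. Every $\xx\in\sX_t$ has the form
\begin{align}
\label{eq:set}
\xx=\hx_t+\rho^2\hh_t+\zz,\qquad 0\le\rho\le\nm{\rr_t},\quad \zz\perp\sU_t,\quad |\ip{\rr_t,\zz}|\le\rho\nm{\zz},\quad \ip{\rr_t,\zz}\in\real .
\end{align}
If $d\ge t+3$, the closure of $\sX_t$ is exactly the set of vectors \eqref{eq:set}.
\end{theorem}

\begin{proof}
For $\xx=\hx_t+\rho^2\hh_t+\zz$ with $\zz\perp\sU_t$, the decomposition $\bb=\A\xx_t+\rr_t$ gives
\[
\ip{\bb,\xx}=\ip{\A\xx_t,\xx_t}+\rho^2a_t+\ip{\rr_t,\zz}.
\]
Therefore
\begin{align}
\label{eq:reality}
\ip{\bb,\xx}\in\real\quad\Longleftrightarrow\quad\ip{\rr_t,\zz}\in\real .
\end{align}

\emph{Necessity.} Let $\xx=\B^\dagger\bb$ with $\B\in\sC_t$. Put $\nn=\bb-\B\xx$ and $\zz=(\I-\PP_t)\xx$. Lemma~\ref{lem:proj} gives the decomposition in \eqref{eq:set} with $\rho=\nm{\rr_t-\nn}\le\nm{\rr_t}$. As $\zz\in\Range(\B)$, we have $\zz\perp\nn$, so $|\ip{\rr_t,\zz}|=|\ip{\rr_t-\nn,\zz}|\le\rho\nm{\zz}$. Finally, $\ip{\bb,\B^\dagger\bb}$ is real, and \eqref{eq:reality} applies.

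\emph{Reduction to strict inequalities.} Let $d\ge t+3$. The set \eqref{eq:set} is closed. Its points with
\begin{align}
\label{eq:strict}
\rho<\nm{\rr_t}\qquad\text{and}\qquad|\ip{\rr_t,\zz}|<\rho\nm{\zz}
\end{align}
are dense in it. To see this, add to $\zz$ a small nonzero vector orthogonal to $\sK_{t+1}$ and to $\zz$. Then decrease $\rho$ slightly if it is positive, and increase it slightly if it is zero. It remains to show that each $\xx$ satisfying \eqref{eq:set} and \eqref{eq:strict} lies in $\sX_t$.

\emph{Choice of the residual.} Put $\uu=\rr_t/\nm{\rr_t}$, $\mu=\ip{\uu,\zz}/\nm{\zz}$, $s=(1-|\mu|^2)^{1/2}$ and $c=(1-\rho^2/\nm{\rr_t}^2)^{1/2}$. By \eqref{eq:strict}, $0<c<s$. Write $\zz=\nm{\zz}(\mu\uu+s\ee)$ with a unit vector $\ee\perp\sK_{t+1}$. Choose a unit vector $\ee'$ orthogonal to $\sK_{t+1}$ and to $\ee$, and define
\[
\nn=c\nm{\rr_t}\Big(c\,\uu-\frac{c\bar\mu}{s}\,\ee+\sqrt{1-c^2/s^2}\;\ee'\Big).
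\]
The vector in parentheses has norm one. It follows that
\[
\nn\perp\sU_t,\qquad \nn\perp\zz,\qquad \ip{\nn,\bb}=\ip{\nn,\rr_t}=\nm{\nn}^2=\nm{\rr_t}^2-\rho^2 .
\]
In particular $\nn\perp\xx$, and Lemma~\ref{lem:proj} applies to $\nn$ with the given $\rho$.

\emph{Choice of the matrix.} Let $\sW=\sK_{t+1}\oplus\Span\{\ee,\ee'\}$. The vectors $\xx$ and $\nn$ are independent modulo $\sK_{t+1}$, so $\sD=\sK_t\oplus\Span\{\xx,\nn\}$ has dimension $t+2$ and is a hyperplane of $\sW$. Define $\B_0:\sD\to\sW$ by
\[
\B_0\ww=\A\ww\quad(\ww\in\sK_t),\qquad \B_0\xx=\bb-\nn,\qquad \B_0\nn=\zero .
\]
We claim that $\ip{\B_0\yy,\yy'}=\ip{\yy,\B_0\yy'}$ on $\sD$. This is clear on $\sK_t$ and for the pair $(\nn,\nn)$. For $(\ww,\xx)$ it is Lemma~\ref{lem:proj}. For $(\ww,\nn)$ and $(\xx,\nn)$ both sides vanish. For $(\xx,\xx)$ it says that $\ip{\bb-\nn,\xx}=\ip{\bb,\xx}$ is real, which holds by \eqref{eq:reality}. The range of $\B_0$ is $\sU_t\oplus\Span\{\bb-\nn\}$, of dimension $t+1$. Hence its kernel is $\Span\{\nn\}$.

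Let $\ff\in\sW$ be a unit vector orthogonal to $\sD$, and let $\pp\in\sD$ satisfy $\ip{\yy,\pp}=\ip{\B_0\yy,\ff}$ for all $\yy\in\sD$. For $j=1,2$, extend $\B_0$ to a matrix $\B_j$ by setting $\B_j\ff=\pp+j\ff$ and $\B_j=\zero$ on $\sW^\perp$. Both extensions are Hermitian and lie in $\sC_t$, and $\B_2-\B_1=\ff\ff^*$. If each $\B_j$ had a null vector $\yy_j\in\sW\setminus\sD$, we would obtain the contradiction
\[
0=\ip{\yy_1,(\B_2-\B_1)\yy_2}=\ip{\yy_1,\ff}\ip{\ff,\yy_2}\ne0 .
\]
So one of them, which we call $\B$, has null space $\Span\{\nn\}\oplus\sW^\perp$. Then $\xx\perp\Null(\B)$ and $\bb-\B\xx=\nn\in\Null(\B)$, that is, $\xx=\B^\dagger\bb$.
\end{proof}

Thus the possible values of $\PP_t\xp$ lie on a segment. The end $\rho=\nm{\rr_t}$ corresponds to consistent systems, for which $\PP_t\xp$ is the SYMMLQ iterate \cite{PS75}. The other end is the MN refinement, and by Lemma~\ref{lem:sign} it is the point of the segment nearest to the origin.

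For $d\ge t+3$ the set $\sX_t$ is unbounded, so a worst-case error is meaningful only under a bound on the solution. For $\yy\in\comp^d$ and $R>0$, let
\[
\sE_t(\yy,R)=\sup\big\{\nm{\yy-\B^\dagger\bb}:\ \B\in\sC_t,\ \nm{\B^\dagger\bb}\le R\big\}.
\]
The passage from Theorem~\ref{thm:set} to a minimax statement follows the hypercircle argument of Golomb and Weinberger \cite{GW59}. In their setting the feasible set is affine and the argument rests on orthogonality. Here the inequality $\omega_t\ge0$ takes its place.

\begin{theorem}[Optimality for Hermitian Systems]
\label{thm:optimal}
Let $\A$ be Hermitian and $1\le t<g$.
\begin{enumerate}
\item Every $\xx\in\sX_t$ satisfies $\nm{\xx}^2\ge\nm{\hx_t}^2+\nm{\xx-\hx_t}^2$. If $\nm{\rr_t}<\nm{\rr_{t-1}}$, then $\hx_t=\A_t^\dagger\bb$ for some $\A_t\in\sC_t$ with $\nm{\A_t^\dagger}\le\nm{\A^\dagger}$, and $\hx_t$ is the unique element of least norm in $\sX_t$.
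\item If $d\ge t+3$, then for every $R>\nm{\hx_t}$ and every $\yy\in\comp^d$,
\begin{align}
\label{eq:minimax}
\sE_t(\hx_t,R)^2=R^2-\nm{\hx_t}^2,\qquad \sE_t(\yy,R)^2\ge\sE_t(\hx_t,R)^2+\nm{\yy-\hx_t}^2 .
\end{align}
\item If $\A\succeq\zero$, $d\ge t+2$ and $L>\nm{\A}$, then \eqref{eq:minimax} holds for the same $R$ and $\yy$ when the supremum defining $\sE_t$ is restricted to $\zero\preceq\B\preceq L\I$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} By \eqref{eq:set}, $\re\ip{\xx-\hx_t,\hx_t}=\rho^2\omega_t\ge0$, which gives the inequality.

If $\rr_t\in\sK_t$, then $\A\xx_t\in\sK_t\cap\sU_t=\sU_{t-1}$, where $\sU_0=\{\zero\}$, and so $\nm{\rr_t}=\nm{\rr_{t-1}}$. Hence the hypothesis implies $\rr_t\notin\sK_t$. Whenever $\rr_t\notin\sK_t$, we can define $\A_t$ to agree with $\A$ on $\sK_t$ and to vanish on $\rr_t$ and on $\sK_{t+1}^\perp$. This is the Gauss--Radau modification of the Lanczos matrix with a node at zero \cite{Golub73}. Its range is $\sU_t$, and it is Hermitian because
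\begin{align}
\label{eq:radau}
\ip{\A_t(\ww+\alpha\rr_t),\ww'+\alpha'\rr_t}=\ip{\A\ww,\ww'},\qquad\ww,\ww'\in\sK_t,\quad\alpha,\alpha'\in\comp .
\end{align}
For $\ww\in\sK_t$ we have $\A_t^\dagger\A\ww=\PP_t\ww=\PP_t\A^\dagger\A\ww$. Thus $\A_t^\dagger=\PP_t\A^\dagger\PP_t$ and $\A_t^\dagger\bb=\A_t^\dagger\A\xx_t=\hx_t$.

\emph{Part 2.} Part 1 gives $\sE_t(\hx_t,R)^2\le R^2-\nm{\hx_t}^2$. Take a unit vector $\ee\perp\sK_{t+1}$ and $\xi>0$ with $\xi^2<R^2-\nm{\hx_t}^2$. The vectors $\hx_t\pm\xi\ee$ have norm less than $R$, and they lie in the closure of $\sX_t$ by Theorem~\ref{thm:set}. Therefore
\[
\sE_t(\yy,R)^2\ge\tfrac12\nm{\yy-\hx_t-\xi\ee}^2+\tfrac12\nm{\yy-\hx_t+\xi\ee}^2=\nm{\yy-\hx_t}^2+\xi^2 .
\]
Letting $\xi^2$ increase to $R^2-\nm{\hx_t}^2$ proves \eqref{eq:minimax}.

\emph{Part 3.} Fix $\xi>0$ and a unit vector $\ee\perp\sK_{t+1}$. By the argument of part 2, it suffices to approximate $\hx_t+\xi\ee$ by vectors $\B^\dagger\bb$ with $\B\in\sC_t$ and $\zero\preceq\B\preceq L\I$.

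We have $\rr_t\notin\sK_t$. Otherwise $\ip{\rr_t,\A\rr_t}=0$, hence $\A\rr_t=\zero$, although $\A$ is injective on $\sK_t$. So $\A_t$ is defined and $\A_t^\dagger\bb=\hx_t$. For $\ww\in\sK_t$,
\[
0\le\ip{\A\ww,\ww}\le\ip{\A\ww,\ww}+|\alpha|^2\ip{\A\rr_t,\rr_t}=\ip{\A(\ww+\alpha\rr_t),\ww+\alpha\rr_t},
\]
and \eqref{eq:radau} gives $\zero\preceq\A_t\preceq\nm{\A}\I$. Let $\vv\neq\zero$ be the component of $\rr_t$ orthogonal to $\sK_t$. For $\theta>0$, put
\[
\ff=\ee+\theta\vv,\qquad \ff_0=(\I-\PP_t)\ff,\qquad \gamma=\frac{\ip{\ff_0,\bb}}{\nm{\ff_0}^2}=\frac{\theta\nm{\vv}^2}{\nm{\ff_0}^2},\qquad \xx=\hx_t-\gamma\A_t^\dagger\ff+\xi\ff_0 .
\]
Then $\ff\perp\sK_t$, and
\[
\ip{\ff,\xx}=-a_t\theta\nm{\vv}^2-\gamma\ip{\ff,\A_t^\dagger\ff}+\xi\nm{\ff_0}^2
\]
is real and tends to $\xi$ as $\theta\to0$. So $\varepsilon=\gamma/\ip{\ff,\xx}$ is positive for small $\theta$ and tends to zero. For small $\theta$, the matrix $\B=\A_t+\varepsilon\ff\ff^*$ therefore lies in $\sC_t$ and satisfies $\zero\preceq\B\preceq L\I$. Its range is $\sU_t\oplus\Span\{\ff_0\}$, which contains $\xx$. Furthermore,
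\[
\B\xx=\PP_t\bb-\gamma\PP_t\ff+\gamma\ff=\PP_t\bb+\gamma\ff_0
\]
is the orthogonal projection of $\bb$ onto that range. Hence $\B^\dagger\bb=\xx$, which tends to $\hx_t+\xi\ee$ as $\theta\to0$.
\end{proof}

\begin{remark}
A deterministic method that accesses $\A$ only through products with vectors of $\sK_t$ returns the same $\yy$ for all $\B\in\sC_t$. By \eqref{eq:minimax}, it either returns $\hx_t$ or has a strictly larger worst-case error. This remains so if the method is told $R$, which \eqref{eq:mn} does not use. The comparison is over $\sC_t$; for one particular matrix, another method can have a smaller error.
\end{remark}

\begin{remark}
Parts 2 and 3 allow $\B$ to have arbitrarily small nonzero eigenvalues. A second form of optimality survives when an upper bound on $\nm{\A^\dagger}$ is known. Measure $\yy$ by its guaranteed reduction of the squared error, namely the infimum of $\nm{\B^\dagger\bb}^2-\nm{\B^\dagger\bb-\yy}^2$ over the $\B\in\sC_t$ obeying that bound. If $\nm{\rr_t}<\nm{\rr_{t-1}}$, the choice $\B=\A_t$ shows that this is at most $\nm{\hx_t}^2-\nm{\yy-\hx_t}^2$. By part 1, it equals $\nm{\hx_t}^2$ for $\yy=\hx_t$.
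\end{remark}

\subsubsection*{Convergence of the MN refinement}

The freedom to choose $\vv$ in \eqref{eq:identity} turns classical approximating polynomials into error bounds. The resulting orders are those familiar from consistent systems; see \cite{Hanke95,Nem92}.

\begin{theorem}[Convergence Rates]
\label{thm:rates}
Let $\A$ be Hermitian and $1\le t<g$. Let $\kappa>1$ satisfy $\kappa\ge\nm{\A}\nm{\A^\dagger}$. Suppose that $\xp=|\A|^\nu\ww$ with $\nu>0$, and put $m=\lceil\nu\rceil+1$. Then
\begin{align}
\label{eq:rate}
\nm{\xp-\hx_t}\le\min\left\{2(1+t)\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor t/2\rfloor}\nm{\xp},\ (1+2m)\Big(\frac{2m\nm{\A}}{t}\Big)^{\nu}\nm{\ww}\right\}.
\end{align}
If $\A\succeq\zero$, then also
\begin{align}
\label{eq:ratepsd}
\nm{\xp-\hx_t}\le\min\left\{2(1+6t^2)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{t}\nm{\xp},\ (1+24m^2)\Big(\frac{4m^2\nm{\A}}{t^2}\Big)^{\nu}\nm{\ww}\right\}.
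\end{align}
\end{theorem}

\begin{proof}
Put $L=\nm{\A}$. Let $q$ be a real polynomial of degree at most $t$ with $q(0)=1$. Since MINRES minimizes the residual,
\[
\rho_t^2\le\nm{q(\A)\bb}^2-\nm{\rp}^2=\nm{\A q(\A)\xp}^2 .
\]
Write $(1-q'(0)\lambda)q(\lambda)=1-\lambda^2\psi(\lambda)$, so that $\deg\psi\le t-1$ and $2\psi(0)=2q'(0)^2-q''(0)$. The vector $\vv=\A\psi(\A)\bb$ lies in $\sU_t$, with $\ell_1(\vv)=\psi(0)$ and $\xp-\vv=(\I-q'(0)\A)q(\A)\xp$. Now \eqref{eq:identity} gives
\begin{align}
\label{eq:compare}
\nm{\xp-\hx_t}\le\nm{q(\A)\xp}+D(q)\nm{\A q(\A)\xp},\qquad D(q)=|q'(0)|+|2q'(0)^2-q''(0)|^{1/2}.
\end{align}

We bound $D(q)$ by two classical inequalities \cite{BE95}. Bernstein's inequality states that $\max|f'|\le t\max|f|$ for a trigonometric polynomial $f$ of degree at most $t$. If $|q|\le1$ on $[-L,L]$, then $q'(0)=0$, and two applications to $q(L\sin\theta)$ give $D(q)\le t/L$. Markov's inequality states that $\max_{[0,L]}|q'|\le(2t^2/L)\max_{[0,L]}|q|$ in degree at most $t$. If $|q|\le1$ on $[0,L]$, two applications give $D(q)\le(2+\sqrt{12})t^2/L\le6t^2/L$.

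For $0<\alpha<\beta$, let $C_k$ be the Chebyshev polynomial of degree $k$ for $[\alpha,\beta]$, scaled so that $C_k(0)=1$. Then $|C_k|\le1$ on $[0,\beta]$, and $|C_k|\le2\big((\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)\big)^k$ on $[\alpha,\beta]$. The first bound in \eqref{eq:rate} follows from \eqref{eq:compare} with $q(\lambda)=C_{\lfloor t/2\rfloor}(\lambda^2)$ and $[\alpha,\beta]=[L^2/\kappa^2,L^2]$. The first bound in \eqref{eq:ratepsd} follows with $q=C_t$ and $[\alpha,\beta]=[L/\kappa,L]$.

Next, let $j$ be the largest odd integer with $m(j-1)\le t$, so that $j>t/(2m)$. The formula
\[
q(L\sin\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^m
\]
defines an even polynomial of degree at most $t$ with $q(0)=1$. On $[-L,L]$ it satisfies $|q(\lambda)|\le\min\{1,L/(j|\lambda|)\}^m$, hence $|\lambda|^s|q(\lambda)|\le(2mL/t)^s$ for $0\le s\le m$. Using $s=\nu$ and $s=\nu+1$ in \eqref{eq:compare} completes \eqref{eq:rate}. Similarly, $q_+(\lambda)=q(\sqrt{L\lambda})^2$ is a polynomial of degree at most $t$ with $0\le\lambda^sq_+(\lambda)\le(4m^2L/t^2)^s$ on $[0,L]$ for $0\le s\le m$. This completes \eqref{eq:ratepsd}.
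\end{proof}

In infinite dimensions there may be no final iteration and no gap around zero in the spectrum. The refined iterates still converge whenever the pseudo-inverse solution exists.

\begin{proposition}
\label{prop:hilbert}
Let $\A$ be a bounded self-adjoint operator on a Hilbert space, and let $g=\infty$. If $\bb\in\Range(\A)+\Null(\A)$, then $\hx_t\to\A^\dagger\bb$ in norm. Otherwise $\nm{\hx_t}\to\infty$.
\end{proposition}

\begin{proof}
The proof of \eqref{eq:mono} uses neither finite dimension nor the existence of $\xp$. By \eqref{eq:mono}, either $\nm{\hx_t}\to\infty$, or $(\hx_t)$ is a Cauchy sequence with a limit $\xx\perp\Null(\A)$.

Consider the second case. The vector $\bb-\A\hx_t=\rr_t+a_t\A\rr_t$ is orthogonal to $\sU_{t-1}$, so $\nn=\bb-\A\xx$ is orthogonal to every $\sU_t$. Thus $\A\nn$ is orthogonal to every $\sK_t$. It also lies in the closure of their union, so $\A\nn=\zero$. Hence $\bb\in\Range(\A)+\Null(\A)$ and $\xx=\A^\dagger\bb$.

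Conversely, if $\bb\in\Range(\A)+\Null(\A)$, the proof of \eqref{eq:pyth} applies unchanged. It gives $\nm{\hx_t}\le\nm{\A^\dagger\bb}$, which excludes the first case.
\end{proof}

Skew-Hermitian systems are covered by applying MINRES to $(i\A,i\bb)$, as in \cite{Choi13,LMR}. Indeed, $\B\mapsto i\B$ is a bijection from skew-Hermitian onto Hermitian matrices, and $(i\B)^\dagger(i\bb)=\B^\dagger\bb$.

\subsection{Complex-symmetric systems}
\label{sec:cs}

Now let $\A^\T=\A$. It is convenient to use the antilinear map $\sA\yy=\A\bar\yy$. The maps that arise in this way from complex-symmetric matrices are exactly the antilinear maps satisfying
\begin{align}
\label{eq:anti}
\ip{\sA\yy,\yy'}=\ip{\sA\yy',\yy}.
\end{align}
The Saunders subspace is the complex span $\sS_t=\Span\{\bb,\sA\bb,\dots,\sA^{t-1}\bb\}$, and $g$ now denotes its largest dimension. Choi's version of MINRES \cite{Choi13} takes $\xx_t$ to minimize $\nm{\bb-\A\xx}$ subject to $\bar\xx\in\sS_t$. The MN refinement of \cite{LMR} is
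\begin{align}
\label{eq:mncs}
\hx_t=\xx_t-\frac{\ip{\bar\rr_t,\xx_t}}{\nm{\rr_t}^2}\,\bar\rr_t .
\end{align}
In this subsection $\sU_t=\sA\sS_t$, and $\PP_t$, $\ell_0$, $\ell_1$, $\hh_t$ are defined as before, using the basis $\bb,\sA\bb,\dots,\sA^{g-1}\bb$. The set $\sC_t$ consists of the complex-symmetric $\B$ with $\B\bar\ww=\A\bar\ww$ for all $\ww\in\sS_t$, and $\sX_t$ and $\sE_t$ refer to this set.

\begin{theorem}[Error Identity and Optimality for Complex-symmetric Systems]
\label{thm:cs}
Let $\A^\T=\A$ and $1\le t<g$, and let $\hx_t$ be given by \eqref{eq:mncs}.
\begin{enumerate}
\item The identity \eqref{eq:pyth} holds with $\omega_t=\re\ell_1(\overline{\hx_t})\ge0$.
\item Theorem~\ref{thm:set} holds with $\xx$ and $\hx_t$ replaced by their conjugates in \eqref{eq:set}, and with the condition $\ip{\rr_t,\zz}\in\real$ omitted.
\item Parts 1 and 2 of Theorem~\ref{thm:optimal}, and the bounds \eqref{eq:mono} and \eqref{eq:rate}, hold under their remaining hypotheses.
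\end{enumerate}
\end{theorem}

\begin{proof}
We work with $\yy_t=\bar\xx_t\in\sS_t$ and $\hat\yy_t=\overline{\hx_t}$. Then $\rr_t=\bb-\sA\yy_t=(\I-\PP_t)\bb$, and $\hat\yy_t$ is obtained from $\yy_t$ by formula \eqref{eq:mn}. By \eqref{eq:anti}, $\sA$ is a self-adjoint real-linear map for the inner product $\re\ip{\cdot,\cdot}$. Its modulus is $\overline{|\A|}$, and its pseudo-inverse is $\yy\mapsto\overline{\A^\dagger\yy}$. Its range and null space are complex subspaces, so they are also orthogonal complements for $\ip{\cdot,\cdot}$. The same is true of every compatible map. Note that now $\ell_1(\sA\ww)=\overline{\ell_0(\ww)}$. Three steps of Section~\ref{sec:herm} change.

\emph{The sign of $\omega_t$.} As in Lemma~\ref{lem:sign}, $\hat\yy_t=\PP_t\yy_t=\yy_t-a_t\rr_t$ with $a_t=\ell_0(\yy_t)$, which may now be complex. Thus $\omega_t=\re\ell_1(\yy_t)+|a_t|^2$. Define antilinear maps on $\sU_t$ by
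\[
\HH_t\sA\ww=\PP_t\ww,\qquad\GG\sA\ww=\ww-\ell_0(\ww)\bb,\qquad\EE\vv=\overline{\ell_1(\vv)}\,\sA\yy_t .
\]
Again $\HH_t=\GG+\EE$ and $\GG$ is nilpotent. A product of two of these maps is complex-linear, and
\[
\tr\GG^2=0,\qquad\tr\GG\EE=\ell_1(\yy_t),\qquad\tr\EE\GG=\overline{\ell_1(\yy_t)},\qquad\tr\EE^2=|a_t|^2 .
\]
Hence $2\omega_t=|a_t|^2+\tr\HH_t^2$. The form $\ip{\sA\ww,\HH_t\sA\ww'}=\ip{\sA\ww,\ww'}$ is symmetric by \eqref{eq:anti}. So $\ip{\vv,\HH_t^2\vv}=\nm{\HH_t\vv}^2$ on $\sU_t$, and $\omega_t\ge0$.

\emph{The projection formula.} For $\nn$ and $\rho$ as in Lemma~\ref{lem:proj} and $\ww\in\sS_t$,
\[
\ip{\bb-\nn,\ww}=\ip{\sA\yy_t,\ww}+\ell_0(\ww)\rho^2=\ip{\sA\ww,\yy_t+\rho^2\hh_t}.
\]
So $\PP_t\yy=\hat\yy_t+\rho^2\hh_t$ if and only if $\ip{\sA\ww,\yy}=\ip{\bb-\nn,\ww}$ for all $\ww\in\sS_t$. By \eqref{eq:anti}, this holds for $\yy=\overline{\B^\dagger\bb}$ and $\nn=\bb-\B\bar\yy$ when $\B\in\sC_t$. It also holds at an earlier iteration for $\yy=\yy_t$ and $\nn=\rr_t$.

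\emph{The construction in Theorem~\ref{thm:set}.} Given $\yy=\hat\yy_t+\rho^2\hh_t+\zz$ with $\zz\perp\sU_t$ and \eqref{eq:strict}, choose $\nn$, $\sW$, $\sD$ and $\ff$ as in that proof. The formula for $\nn$ is valid for complex $\mu$. Let $\sB_0$ be the antilinear map on $\sD$ that agrees with $\sA$ on $\sS_t$ and has $\sB_0\yy=\bb-\nn$ and $\sB_0\nn=\zero$. It satisfies \eqref{eq:anti} by the same checks, except that the pair $(\yy,\yy)$ now imposes no condition. Choose $\pp\in\sD$ with $\ip{\pp,\vv}=\ip{\sB_0\vv,\ff}$ for all $\vv\in\sD$. Extend $\sB_0$ antilinearly by $\sB_j\ff=\pp+j\ff$, $j=1,2$, and by zero on $\sW^\perp$. Both extensions satisfy \eqref{eq:anti}. Null vectors $\vv_j\in\sW\setminus\sD$ of $\sB_j$ would give
\[
0=\ip{(\sB_2-\sB_1)\vv_2,\vv_1}=\ip{\ff,\vv_2}\ip{\ff,\vv_1}\ne0 .
\]
As before, one of the two extensions has pseudo-inverse solution $\yy$.

With these replacements, the proofs of Theorem~\ref{thm:identity}, \eqref{eq:mono}, Theorem~\ref{thm:set} and part 2 of Theorem~\ref{thm:optimal} apply to the conjugated vectors. In part 1 of Theorem~\ref{thm:optimal}, the map $\A_t$ is defined antilinearly, and \eqref{eq:radau} shows that it satisfies \eqref{eq:anti}. The proof of \eqref{eq:rate} involves only real polynomials, so it applies to the real-linear self-adjoint map $\sA$.
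\end{proof}

\section{Pseudo-inverse solutions from early-stopped preconditioned MINRES}
\label{sec:prec}

Let $\M=\Sm\Sm^*$ be a positive semi-definite preconditioner, where $\Sm\in\comp^{d\times m}$ has rank $m$. In the Hermitian case, write $\tilde\B=\Sm^*\B\Sm$ for any matrix $\B$, and $\tilde\bb=\Sm^*\bb$. In the complex-symmetric case, use $\Sm^\T$ in place of $\Sm^*$ in these two formulas.

Following \cite[Section 3]{LMR}, the search space $\mathcal V_t$, the iterate $\xx_t$ and the refinement $\hx_t$ of preconditioned MINRES are the images under $\Sm$ of those for $(\tilde\A,\tilde\bb)$. For Hermitian systems this gives
\[
\hx_t=\xx_t-\frac{\ip{\rr_t,\xx_t}}{\ip{\rr_t,\M\rr_t}}\,\M\rr_t .
\]
At termination the method returns $\xx_{\M}(\A)$, where $\xx_{\M}(\B)\triangleq\Sm\tilde\B^\dagger\tilde\bb$. This vector can differ from $\A^\dagger\bb$. For Hermitian $\A$, the two agree if $\Range(\M)=\Range(\A)$ \cite{LMR}. We measure errors by $\nm{\xx}_{\M^\dagger}=\ip{\xx,\M^\dagger\xx}^{1/2}$, which is a norm on $\Range(\M)$.

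\begin{theorem}[Optimality for Preconditioned Systems]
\label{thm:prec}
Let $\A$ be Hermitian or complex-symmetric, and let $t\ge1$ be smaller than the grade of $(\tilde\A,\tilde\bb)$. Then
\[
\nm{\hx_t}_{\M^\dagger}^2+\nm{\xx_{\M}(\A)-\hx_t}_{\M^\dagger}^2\le\nm{\xx_{\M}(\A)}_{\M^\dagger}^2 .
\]
If $m\ge t+3$ and $R>\nm{\hx_t}_{\M^\dagger}$, then $\hx_t$ is the unique minimizer over $\yy\in\Range(\M)$ of
\[
\sup\big\{\nm{\yy-\xx_{\M}(\B)}_{\M^\dagger}^2:\ \B=\A\text{ on }\mathcal V_t,\ \nm{\xx_{\M}(\B)}_{\M^\dagger}\le R\big\},
\]
where $\B$ ranges over the symmetry class under consideration. The minimum is $R^2-\nm{\hx_t}_{\M^\dagger}^2$.
\end{theorem}

\begin{proof}
Since $\Sm^\dagger\Sm=\I$ and $\M^\dagger=(\Sm^\dagger)^*\Sm^\dagger$, we have $\nm{\Sm\yy}_{\M^\dagger}=\nm{\yy}$ for all $\yy\in\comp^m$. If $\B=\A$ on $\mathcal V_t$, then $\tilde\B$ is compatible with $t$ iterations for $(\tilde\A,\tilde\bb)$. Conversely, any such compatible matrix $\mathbf C$ equals $\tilde\B$ for
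\[
\B=\A+(\Sm^\dagger)^*(\mathbf C-\tilde\A)\Sm^\dagger ,
\]
with the transpose in place of the adjoint in the complex-symmetric case. This $\B$ has the required symmetry and agrees with $\A$ on $\mathcal V_t$. Both claims now follow from Theorems~\ref{thm:optimal} and~\ref{thm:cs} applied in $\comp^m$.
\end{proof}

\section{Worked examples}
\label{sec:examples}

The following examples use $t=1$, where $\xx_1=a_1\bb$ and $\hx_1=a_1^2\A\bb$ with $a_1=\ip{\A\bb,\bb}/\nm{\A\bb}^2$.

\begin{example}[The unrefined iterates]
Let $\A=\operatorname{diag}(1,2,0)$ and $\bb=(1,1,\beta)^\T$. Then $\xp=(1,1/2,0)^\T$, $a_1=3/5$, $\hx_1=(9/25,18/25,0)^\T$, $\omega_1=9/25$ and $\rho_1^2=1/5$. For every $\beta$, the identity \eqref{eq:pyth} reads
\[
0.458+0.648+0.144=1.25 .
\]
The first iterate of MINRES and of MINRES-QLP has error at least $3|\beta|/5$, which no function of $\nm{\xp}$ can bound.
\end{example}

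\begin{example}[Range-restricted methods]
Fix $N\ge1$ and let $\varepsilon\downarrow0$ in
\[
\A=\operatorname{diag}(0,\varepsilon,1,2,\dots,N),\qquad\bb=(1,1,\varepsilon^{3/2},\dots,\varepsilon^{3/2})^\T .
\]
Here $a_1=\varepsilon^{-1}(1+O(\varepsilon))$. The second entries of $\hx_1$ and $\xp$ are $\varepsilon^{-1}+O(1)$, and all their other entries are $O(\varepsilon^{-1/2})$. After one product, the MN refinement thus has relative error $O(\varepsilon^{1/2})$.

Now let $\vv=\A\psi(\A)\bb$ with $\deg\psi<N$, and suppose that $\nm{\bb-\A\vv}\le\nm{\bb}$ or $\nm{\A(\bb-\A\vv)}\le\nm{\A\bb}$. This covers all iterates that MR-II, LSQR and LSMR form with at most $N$ products. Either inequality gives $\psi(j)=O(\varepsilon^{-3/2})$ for $j=1,\dots,N$. By interpolation, $\psi(\varepsilon)=O(\varepsilon^{-3/2})$ as well. Hence $\nm{\vv}=O(\varepsilon^{-1/2})$, and the relative error of $\vv$ tends to one.
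\end{example}

\begin{example}[Range-symmetric matrices]
The result at termination extends to GMRES for range-symmetric matrices \cite{DFW24}, but the error inequality does not, even for normal matrices. For
\[
\A=\begin{bmatrix}1&-1&0\\1&1&0\\0&0&0\end{bmatrix},\qquad\bb=\begin{bmatrix}1\\0\\1\end{bmatrix},
\]
the refined GMRES iterate $\hx_1=(1/4,1/4,0)^\T$ is orthogonal to $\xp=(1/2,-1/2,0)^\T$. Hence $\nm{\xp-\hx_1}>\nm{\xp}$.
\end{example}

\section{Conclusions}
\label{sec:concl}

The MN refinement of Liu, Milzarek and Roosta was known to be exact at the last MINRES iteration. We have shown that, for Hermitian and complex-symmetric systems, it satisfies an error identity at every earlier iteration. For $d\ge t+3$, it is also the unique minimax approximation to the pseudo-inverse solution over all compatible matrices, under any bound $R>\nm{\hx_t}$ on the norm of the solution. This justifies applying the refinement after an early stop. The analysis assumes exact arithmetic and relies on the orthogonality $\rr_t\perp\sU_t$. How much of it persists once rounding errors destroy that orthogonality is not addressed here.

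\end{document}
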